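\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\ENVY}{\mathsf{ENVY}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Fairness and Efficiency in Dynamic Fair Division\\ via Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Zeng and Psomas on allocating indivisible goods online to additive agents. Suppose that the value vectors of the goods are drawn i.i.d.\ from a fixed, known distribution with finite support. The theorem provides an algorithm whose output is always Pareto efficient, and under which each pair of agents is either always envy-free up to one item or envy-free with high probability.

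Most of the original proof is devoted to a statement about divisible goods: if every agent values some good, then there is a Pareto efficient allocation in which each agent strictly prefers her own bundle to every other agent's bundle that differs from it. Zeng and Psomas reach such an allocation by repeatedly repairing a market equilibrium. We obtain it by maximizing one function, the logarithm of the Nash product minus a small multiple of the sum of the Euclidean norms of the bundles. The strict preferences follow from the equality case of the Cauchy--Schwarz inequality. Exact efficiency follows because an allocation has only finitely many possible supports.
\end{abstract}

\section{Introduction}

Indivisible goods arrive one by one, and each must be handed at once to one of $n$ agents with additive values. After $T$ arrivals we would like the allocation to be Pareto efficient and as close to envy-free as possible. Zeng and Psomas~\cite{ZP} showed that the two goals are compatible when the goods are i.i.d.\ from a fixed, known distribution with finite support, however the agents' values for a good are correlated. Their algorithm is Pareto efficient ex-post. For every pair of agents it guarantees either envy-freeness up to one item (EF1), or envy-freeness with high probability.

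The algorithm rounds a fractional allocation of the item types. A strict preference for one's own fractional bundle grows linearly in $T$ and survives the noise of rounding, but a tie need not survive. One therefore wants an efficient and envy-free fractional allocation in which ties occur only between agents who hold the same bundle and value its contents proportionally. Such agents can be balanced greedily. Zeng and Psomas call this fairness property \emph{clique identical strong envy-freeness} (CISEF).

The usual source of efficient envy-free allocations is the maximizer of the product of utilities, and it can fail to be CISEF~\cite{ZP}. Removing its unwanted ties is the hard part of their proof. This suggests a question: \emph{is there an objective whose maximizer has no unwanted ties to begin with?}

\subsection{Our Contributions}

There is. Assume that every agent values some item, and maximize
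\[
\Phi_\lambda(X)=\sum_{i=1}^n\bigl(\log v_i(X_i)-\lambda\norm{X_i}\bigr)
\]
over fractional allocations $X$, where $\lambda>0$ and $\norm{\cdot}$ is the Euclidean norm. The maximizer behaves like an equilibrium of a market in which every agent has one dollar and a bundle $x$ costs $p\cdot x+\lambda\norm{x}$. All agents choose from the same budget set, and the curvature of the norm gives each of them a \emph{unique} favorite in it. So an agent is indifferent to another agent's bundle only if it equals her own. For a suitable small $\lambda$, the maximizer is also exactly Pareto efficient.

This proves the structural theorem of~\cite{ZP}, including its form in terms of Eisenberg--Gale budgets, in about a page (Theorem~\ref{thm:structure}). The argument has no indifference graph, flows or iteration, and it does not assume the existence of market equilibria. The main online result (Theorem~\ref{thm:online}) then follows by the rounding algorithm of~\cite{ZP}, which we analyze in full.

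We also cover two further results of~\cite{ZP} that the main proof does not need. One is the impossibility theorem for non-adaptive adversaries (Theorem~\ref{thm:lower}), for which we give a brief analysis of their instances. The other is that, for rational inputs, the fractional allocation can be found in strongly polynomial time (Proposition~\ref{prop:compute}).

\subsection{Related Work and Roadmap}

The closest work is~\cite{ZP}, whose main results also appear in the journal article of Benad\`e et al.~\cite{BKPPZ}. The theorems, the notion of CISEF and the online algorithm are theirs. The construction in~\cite{ZP} starts from a solution of the Eisenberg--Gale program~\cite{EG} and cycles through three operations on the graph of indifferences. It shifts items around cycles that are not cliques, merges and rebalances cliques, and moves budget along flows between source and sink cliques. Each operation must preserve the optimality conditions and create neither envy nor new ties. We know of no earlier proof that avoids such a repair process.

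With $\lambda=0$, our main computation is the classical proof that equal incomes give envy-freeness~\cite{EG,Varian}. The inequality that makes it strict is the one that makes the spherical scoring rule strictly proper~\cite{GR}. Gagushin, Mertzanidis and Psomas~\cite{GMP} use the Euclidean norm to create envy gaps in a different way, through an explicit allocation that is affine in the normalized valuations. Convex prices were studied, for other welfare objectives, by Goel and Plaut~\cite{GP}. Certifying efficiency by welfare weights is standard. Bai and G\"olz~\cite{BG} use such weights to obtain envy-free and efficient allocations for independent agents with suitably regular densities.

\paragraph{Roadmap.}
Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:online} derives the online theorem from the structural one. Section~\ref{sec:structure} contains the new proof of the structural theorem and does not depend on Section~\ref{sec:online}. Section~\ref{sec:lower} treats the non-adaptive adversary, and Section~\ref{sec:conclusion} discusses computation.

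\section{Preliminaries}\label{sec:prelims}

There are $n$ agents and $m$ item types. An item of type $k$ is worth $v_{ik}\in[0,1]$ to agent $i$, and her value $v_i(S)$ for a set of items is additive. In each of $T$ rounds one item arrives, reveals its type and is allocated irrevocably. The final allocation is $A=(A_1,\dots,A_n)$.

\paragraph{Arrivals.}
Except in Section~\ref{sec:lower}, the types are i.i.d.\ and type $k$ has probability $f_k>0$. The values and probabilities are known to the algorithm and do not depend on $T$. This is the model of correlated agents and i.i.d.\ items in~\cite{ZP}.

\paragraph{Fairness and Efficiency.}
Agent $i$ \emph{envies} $j$ if $v_i(A_j)>v_i(A_i)$, and $\ENVY(A)=\max_{i,j}(v_i(A_j)-v_i(A_i))$. She is \emph{EF1 towards} $j$ if $A_j=\emptyset$ or $v_i(A_j\setminus\{g\})\le v_i(A_i)$ for some $g\in A_j$. An allocation is \emph{Pareto efficient} if no allocation dominates it, that is, makes some agent better off and none worse off.

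\paragraph{Fractional Allocations.}
A fractional allocation of $m$ divisible items is a nonnegative $n\times m$ matrix $X$ whose columns sum to $1$. Row $X_i$ is the bundle of agent $i$, and $v_i(x)=\sum_k v_{ik}x_k$. Its efficiency is judged against all fractional allocations.

\begin{definition}[\cite{ZP}]
A fractional allocation $X$ is \emph{CISEF} if there are a partition of the agents into \emph{cliques} and numbers $w_1,\dots,w_n>0$ such that:
\begin{itemize}
\item if $i,j$ are in different cliques, then $v_i(X_i)>v_i(X_j)$;
\item if $i,j$ are in the same clique, then $X_i=X_j$, and $w_iv_{ik}=w_jv_{jk}$ whenever $X_{ik}>0$.
\end{itemize}
\end{definition}

\paragraph{Agents Who Value Nothing.}
We assume that every agent has positive value for some type. In the online problem this loses nothing. An agent with no positive value is treated as a clique of her own and receives no items. She then neither envies nor is envied, and efficiency is unaffected. If all agents are of this kind, any allocation will do. In the structural theorem the assumption, which is implicit in~\cite{ZP}, is necessary: if a single item has values $0$ and $1$ to two agents, then only the equal split is CISEF, and it is inefficient.

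\section{When Items are I.I.D.}\label{sec:online}

Here is the algorithm of~\cite{ZP}. The allocation in its first step exists by Theorem~\ref{thm:structure}.

\begin{algo}[Clique rounding]\label{alg}\leavevmode
\begin{enumerate}
\item Take any Pareto efficient and CISEF fractional allocation $X$ for the values $v'_{ik}=f_kv_{ik}$.
\item Before each round, every clique \emph{designates} the member whose current bundle is least valuable, breaking ties by index.
\item When an item of type $k$ arrives, draw an agent $i$ with probability $X_{ik}$, and give the item to the designated member of her clique.
\end{enumerate}
\end{algo}

Agent $j$ receives type $k$ only if $X_{jk}>0$. The members of a clique have proportional values on these types, so they agree on the comparison in Step~2.

\begin{theorem}\label{thm:online}
Fix a known distribution with finite support. There is a constant $c>0$, depending on the distribution and on $X$, such that for every $T$ the output $A$ of Algorithm~\ref{alg} has the following properties.
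\begin{enumerate}
\item[(a)] It is always Pareto efficient.
\item[(b)] Every agent is always EF1 towards every agent in her clique.
\item[(c)] With probability at least $1-2n^2e^{-cT}$, no agent envies an agent outside her clique.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that $B$ dominates $A$. Let $a_{ik}$ and $b_{ik}$ count the items of type $k$ in $A_i$ and $B_i$, and put $Y_{ik}=X_{ik}+\delta(b_{ik}-a_{ik})/f_k$. Since $a_{ik}>0$ implies $X_{ik}>0$, this is a fractional allocation for small $\delta>0$. It satisfies $v'_i(Y_i)-v'_i(X_i)=\delta(v_i(B_i)-v_i(A_i))$, so it dominates $X$, a contradiction.

(b) Let $i,j$ share a clique, with $A_j\ne\emptyset$. When $j$ received her last item $g$, her bundle was the least valuable in the clique. Hence $v_h(A_j\setminus\{g\})\le v_h(A_i)$ for every member $h$, and in particular for $h=i$. It also follows that each member values any two bundles of her clique within $1$ of each other.

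(c) We may assume that there are at least two cliques. Write $\mu_{ij}=v'_i(X_j)\in[0,1]$, and let $\mu=\min_i\mu_{ii}$, which is positive because $X$ is envy-free. Let $\gamma>0$ be the least value of $\mu_{ii}-\mu_{ij}$ over $i,j$ in different cliques. Set $\eta=\gamma\mu/8$ and $c=\eta^2/2$. The claim is vacuous for $T<1/\eta$, so let $T\ge1/\eta$.

Let $C_j$ be the clique of $j$, and let $\tau_j$ be the number of rounds in which $j$ is designated. Given the past, the expected value to $i$ of what $j$ receives in a round is $|C_j|\mu_{ij}$ if $j$ is designated, and $0$ otherwise. So $v_i(A_j)-|C_j|\tau_j\mu_{ij}$ is a sum of $T$ martingale differences in $[-1,1]$. By Azuma's inequality~\cite{Azuma}, such a sum exceeds $\eta T$ in absolute value with probability at most $2e^{-\eta^2T/2}$. Thus, with probability at least $1-2n^2e^{-cT}$,
\begin{equation}\label{eq:azuma}
\bigl|v_i(A_j)-|C_j|\tau_j\mu_{ij}\bigr|\le\eta T\qquad\text{for all }i,j.
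\end{equation}
Assume~\eqref{eq:azuma}. For $\ell\in C_j$ we have $\mu_{j\ell}=\mu_{jj}\ge\mu$ and $|v_j(A_j)-v_j(A_\ell)|\le1\le\eta T$, so $|C_j|\,|\tau_j-\tau_\ell|\le3\eta T/\mu$. Averaging over $\ell\in C_j$ and using $\sum_{\ell\in C_j}\tau_\ell=T$ gives $\bigl||C_j|\tau_j-T\bigr|\le3\eta T/\mu$. Substituting this into~\eqref{eq:azuma},
\[
|v_i(A_j)-T\mu_{ij}|\le4\eta T/\mu=\gamma T/2\qquad\text{for all }i,j.
\]
Therefore $v_i(A_i)\ge v_i(A_j)$ whenever $i$ and $j$ are in different cliques.
\end{proof}

The counters $\tau_j$ fill in a step of the arXiv version of~\cite{ZP}, which replaces $v_i(A_j)$ by its average over $j$'s clique at an additive cost of $1$. Part (b) justifies that bound only when $i$ belongs to that clique.

\section{Achieving CISEF with a Norm Penalty}\label{sec:structure}

The \emph{Eisenberg--Gale program} with budgets $e_1,\dots,e_n>0$ maximizes $\sum_ie_i\log v_i(X_i)$ over fractional allocations.

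\begin{theorem}\label{thm:structure}
Consider $m$ divisible items and $n$ agents with nonnegative additive values, where every agent values some item. There are a fractional allocation $X$ and weights $w_1,\dots,w_n>0$ such that
\begin{enumerate}
\item[(i)] $v_i(X_i)>v_i(X_j)$ whenever $X_i\ne X_j$;
\item[(ii)] $w_iv_{ik}=\max_jw_jv_{jk}$ whenever $X_{ik}>0$.
\end{enumerate}
Every such $X$ is Pareto efficient and CISEF, and it solves the Eisenberg--Gale program with budgets $e_i=w_iv_i(X_i)$.
\end{theorem}

Fix $\lambda>0$, and let $X$ maximize
\[
\Phi_\lambda(X)=\sum_i\bigl(\log v_i(X_i)-\lambda\norm{X_i}\bigr).
\]
A maximizer exists because $e^{\Phi_\lambda}$ is continuous on the compact set of fractional allocations. The equal split has finite objective value, so every utility $u_i=v_i(X_i)$ is positive. In particular $X_i\ne0$, and $\Phi_\lambda$ is differentiable at $X$ with
\[
\frac{\partial\Phi_\lambda}{\partial X_{ik}}=\frac{v_{ik}}{u_i}-\lambda\frac{X_{ik}}{\norm{X_i}}.
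\]
Let $p_k$ be the maximum of this derivative over $i$. Every agent who holds part of item $k$ attains the maximum, since otherwise passing a little of her share to an agent who attains it would increase $\Phi_\lambda$. That is,
\begin{equation}\label{eq:foc}
\frac{v_{ik}}{u_i}\le p_k+\lambda\frac{X_{ik}}{\norm{X_i}},\qquad\text{with equality if }X_{ik}>0.
\end{equation}

\subsection*{Strict Preferences}

\begin{lemma}\label{lem:fair}
For every $\lambda>0$, every maximizer of $\Phi_\lambda$ satisfies (i).
\end{lemma}

\begin{proof}
Multiplying~\eqref{eq:foc} by $X_{ik}$ and summing over $k$ gives $1=p\cdot X_i+\lambda\norm{X_i}$ for every agent $i$. Multiplying by $X_{jk}$ instead, and applying Cauchy--Schwarz, gives
\[
\frac{v_i(X_j)}{v_i(X_i)}\;\le\;p\cdot X_j+\lambda\frac{X_i\cdot X_j}{\norm{X_i}}\;\le\;p\cdot X_j+\lambda\norm{X_j}\;=\;1.
\]
If $v_i(X_j)=v_i(X_i)$, then Cauchy--Schwarz is tight, so $X_j=tX_i$ for some scalar $t$. Applying $v_i$ to both sides shows that $t=1$.
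\end{proof}

\subsection*{Exact Efficiency}

\begin{lemma}\label{lem:efficient}
For some $\lambda>0$, some maximizer of $\Phi_\lambda$ satisfies (ii) with positive weights.
\end{lemma}

\begin{proof}
Choose a maximizer $X^\lambda$, with utilities $u^\lambda_i$, for each $\lambda=1,\frac12,\frac13,\dots$. It is envy-free by Lemma~\ref{lem:fair}, so $\frac1n\sum_kv_{ik}\le u^\lambda_i\le\sum_kv_{ik}$. Pass to a subsequence along which each $u_i^\lambda$ converges to some $u_i^*>0$ and the support $E=\{(i,k):X^\lambda_{ik}>0\}$ is constant. For $(i,k)\in E$ and any agent $j$, two applications of~\eqref{eq:foc} give
\[
\frac{v_{jk}}{u^\lambda_j}\;\le\;p^\lambda_k+\lambda\;\le\;\frac{v_{ik}}{u^\lambda_i}+\lambda.
\]
In the limit, $v_{jk}/u_j^*\le v_{ik}/u_i^*$. So every allocation with support $E$ satisfies (ii) with $w_i=1/u_i^*$. This includes every $X^\lambda$ in the subsequence.
\end{proof}

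The limit supplies only the weights. The allocation we keep has $\lambda>0$, so its preferences remain strict.

\subsection*{Combining the Two Lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
The lemmas give $X$ and $w$ satisfying (i) and (ii). Take any such pair. By (ii), $X$ maximizes $\sum_iw_iv_i(X_i)$, so it is Pareto efficient.

Let the cliques be the classes of agents with equal bundles. Preferences across cliques are strict by (i). If $X_i=X_j$ and $X_{ik}>0$, then $w_iv_{ik}=w_jv_{jk}$ by (ii). Hence $X$ is CISEF.

Finally, with $e_i=w_iv_i(X_i)$, the concave Eisenberg--Gale objective has partial derivatives $w_iv_{ik}$ at $X$. So (ii) is its first-order optimality condition, with price $\max_jw_jv_{jk}$ for item $k$.
\end{proof}

\section{When Items are Adversarial}\label{sec:lower}

A \emph{non-adaptive adversary} knows the algorithm, but not its coin flips, and fixes all values in $[0,1]$ in advance. The algorithm knows $n$ and $T$, and it learns an item's values on arrival. It is \emph{$\alpha$-Pareto efficient ex-ante} if, on every instance, no allocation gives each agent more than $1/\alpha$ times her expected utility. The next theorem and its hard instances are from~\cite{ZP}. Taking expectations first and then passing to a limit removes the need to track error terms.

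\begin{theorem}\label{thm:lower}
Fix $n\ge2$ and $\varepsilon>0$. If an algorithm guarantees $\mathbb{E}[\ENVY(A)]=o(T)$ against a non-adaptive adversary, then it is not $(\frac1n+\varepsilon)$-Pareto efficient ex-ante.
\end{theorem}

\begin{proof}
Let $T=nL$, and split the items into $n$ consecutive blocks of length $L$. In instance $I_n$, an item of block $s$ is worth $\theta_{is}$ to agent $i$, where $\theta_{ii}=1$ and $\theta_{is}=\min\{\varepsilon,1\}$ for $s\ne i$. Instance $I_r$ agrees with $I_n$ on the first $r$ blocks and has worthless items afterwards.

Let $y_{is}$ be the expected fraction of block $s$ that agent $i$ receives on $I_n$. Since the algorithm is online, this fraction is the same on $I_r$ for $r\ge s$. The envy guarantee on $I_r$ therefore gives
\[
\sum_{s\le r}\theta_{is}(y_{js}-y_{is})\le o(1)\qquad\text{for all }i,j,r.
\]
Let $L\to\infty$ along a subsequence on which $y$ converges to some $y^*$. If $y^*$ splits each of the first $r-1$ blocks equally, the inequality gives $y^*_{jr}\le y^*_{ir}$ for all $i,j$, so it splits block $r$ equally too. By induction, all entries of $y^*$ equal $1/n$.

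Each agent's expected utility on $I_n$, divided by $L$, thus has limit at most $(1+(n-1)\varepsilon)/n<\frac1n+\varepsilon$. But giving block $i$ to agent $i$ gives everyone utility $L$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

A linear budget constraint allows an agent to have many favorite bundles, and this is the source of the unwanted ties in a market equilibrium. A small norm penalty removes all of them at once. It costs no Pareto efficiency, because efficiency depends only on which agents share which items.

\paragraph{Computation.}
Lemma~\ref{lem:efficient} does not specify $\lambda$, and maximizers of $\Phi_\lambda$ may be irrational, so Section~\ref{sec:structure} proves existence only. Zeng and Psomas also give a strongly polynomial construction. Appendix~\ref{app} recovers that guarantee by condensing their transfers into one repeated step.

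\paragraph{Future directions.}
The proof of Lemma~\ref{lem:efficient} relies on there being finitely many types. It would be interesting to know whether some other penalty gives exact efficiency for distributions with infinite support.

\appendix

\section{Computing the Fractional Allocation}\label{app}

No proof above uses this appendix. The procedure follows the idea of~\cite{ZP} of moving items along indifference edges at fixed prices.

\begin{proposition}\label{prop:compute}
If the values are nonnegative rationals and every agent values some item, then $X$ and $w$ as in Theorem~\ref{thm:structure} can be computed in strongly polynomial time.
\end{proposition}

\begin{proof}
Set aside the items that nobody values, and split them equally at the end. Orlin's algorithm~\cite{Orlin} computes, in strongly polynomial time, prices $p>0$ and a fractional allocation $X$ in which every bundle costs $1$ and each agent $i$ holds only items maximizing $v_{ik}/p_k$. Rescale each $v_i$ so that this maximum is $1$.

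Call an allocation \emph{tight} if $X_{ik}>0$ implies $v_{ik}=p_k$. A tight allocation satisfies (ii), with the scaling factors as weights. Write $b_j=p\cdot X_j$ and $U_j=\{k:X_{jk}>0\}$. Then $v_i(X_j)\le b_j$, with equality exactly when $v_i$ and $p$ agree on $U_j$. For $i\ne j$, draw an edge $i\to j$ if $v_i(X_i)=v_i(X_j)$.

We maintain the invariant that $X$ is tight and envy-free, and that $b_i=b_j$ on every edge $i\to j$. It holds initially. It implies that every $U_j$ is nonempty, and that $v_i$ and $p$ agree on $U_j$ whenever $i\to j$.

\emph{One step.} Let $\sigma$ be the least positive number among the $p_kX_{ik}$ and the $v_i(X_i)-v_i(X_j)$, and let $\delta=\sigma/(3n^2)$. A \emph{token} of agent $j$ consists of equal amounts of all items in $U_j$, with total price $\delta$. For every ordered pair of distinct agents such that the second is reachable from the first, choose a shortest directed path. For each edge $i\to j$ of each chosen path, move one token of $j$ to $i$. All moves are simultaneous, and primes denote the resulting quantities.

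There are fewer than $n^2$ paths. Each adds at most one token to any bundle and removes at most one. So positive entries of $X$ stay positive, and each $v_i(X_j)$ changes by at most $\sigma/3$, which keeps strict preferences strict. Tightness is preserved. Also $U_j\subseteq U'_i$ for every edge $i\to j$, since that edge is itself a chosen path.

Let $R^+(i)$ be the set of agents reachable from $i$, and $R^-(i)$ the set of agents that reach $i$, both including $i$. Only the endpoints of a path change their spending, so
\[
b'_i=b_i+\delta\bigl(|R^+(i)|-|R^-(i)|\bigr).
\]
For an edge $i\to j$ we have $R^+(i)\supseteq R^+(j)$ and $R^-(i)\subseteq R^-(j)$. Hence $v_i(X'_i)=b'_i\ge b'_j\ge v_i(X'_j)$, and $b'_i>b'_j$ unless $j$ reaches $i$. The invariant is therefore preserved, and every edge that lies on no directed cycle disappears.

\emph{Termination.} Edges only disappear and supports only grow, so one of the first $n^2+nm$ steps changes neither. At that point every edge $i\to j$ lies on a directed cycle and satisfies $U_j\subseteq U_i$. The agents in a connected component thus have the same support and the same spending. Replace each bundle by the average over its component. This preserves tightness, each agent's utility, and the strict preferences between components. So (i) and (ii) hold.

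Each step uses a number of arithmetic operations polynomial in $n$ and $m$. Once the supports, the paths and the term attaining $\sigma$ are fixed, a step is a linear map of $X$ whose rational coefficients have size polynomial in the input. A product of polynomially many such maps has polynomial size, and hence so do all intermediate numbers.
\end{proof}

\end{document}
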